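# LTL$_f$ Synthesis Under Occasionally Unreliable Input: Failure Probabilities and Noise Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LTL$_f$ synthesis when each reading of the input is wrong with conditional probability at most $\varepsilon<1/2$ and the environment is otherwise adversarial. The agent uses a deterministic strategy. It must meet a main goal on the trace it perceives, and it minimizes the probability that the true trace violates a backup goal. We determine, up to a bounded power of $\varepsilon$, exactly which functions arise as the optimal failure probability.

Write this probability as $\varepsilon^{\mathrm{ord}(\varepsilon)}$. We show that $\mathrm{ord}$ is nonincreasing and lower semicomputable. We also prove a gap: as $\varepsilon\to0$, the probability is either $\Theta(\varepsilon^d)$ for an integer $d$, or at most $\exp(-\varepsilon^{-c})$ for some $c>0$. Conversely, every nonincreasing lower semicomputable function that is at least $\varepsilon^{-c}$ lies within 3 of $\mathrm{ord}$ for an instance with a single input bit.

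It follows that tolerating every finite number of faults does not imply a noise threshold in the sense of von Neumann. The existence of a positive threshold is $\Sigma^0_3$-complete, and the possible thresholds are exactly the limits superior of computable sequences of rationals in $[0,1/2]$.

## 1 Introduction

An autonomous agent knows its environment only through sensors, so every guarantee about its behaviour rests on an assumption about them. Reactive synthesis (Pnueli and Rosner 1989) computes a strategy that meets a specification against all inputs, assuming that the inputs are read correctly. For tasks that end, the usual specification language is LTL$_f$, linear temporal logic on finite traces (De Giacomo and Vardi 2013, 2015).

Hagemeier, De Giacomo, and Vardi (2025) drop this assumption for some of the inputs. Their agent pursues a *main* goal as if its readings were right, and secures a *backup* goal whatever the unreliable inputs really were. They are motivated by learned sensors that err occasionally, and they avoid probabilities because an exact error distribution is rarely available. The price is that a sensor that errs once in a million readings contributes nothing to the backup goal. They mention quantitative relaxations as a further direction.

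In this paper we add one weak quantitative assumption: whatever has happened so far, the next reading is wrong with probability *at most* $\varepsilon$. We assume neither independence nor a particular distribution. How reliable can the agent then be made?

For circuits, the answer is the threshold theorem of von Neumann (1956): below a constant noise rate, redundancy makes computation reliable. One might hope for an analogue in synthesis. If for every $k$ some strategy survives $k$ wrong readings, then perhaps the failure probability can be made arbitrarily small at some fixed $\varepsilon>0$. Failing that, one might hope to decide which specifications have such a threshold. We refute both hopes and determine what holds instead.

We make the following contributions.

- **A gap theorem.** As $\varepsilon\to0$, the optimal failure probability is either $\Theta(\varepsilon^d)$ or at most $\exp(-\varepsilon^{-c})$. In the second case, failure probability $\delta$ is attainable in $\mathrm{polylog}(1/\delta)$ steps once $\varepsilon\le 1/\mathrm{polylog}(1/\delta)$.
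- **A converse**, which is our main result. Apart from the gap, the only constraints on the exponent of the failure probability are monotonicity and lower semicomputability, up to an additive constant. One unreliable bit suffices to realize every such exponent.
- **A characterization of noise thresholds** as the limits superior of computable sequences of rationals in $[0,1/2]$. Whether the threshold is positive is $\Sigma^0_3$-complete.

The converse faces two obstacles. First, undecidability proofs for probabilistic automata use coins of fixed bias, whereas our environment can withhold faults at will. As a result, our tests compare two lengths only up to a factor that grows without bound as $\varepsilon\to0$. We therefore encode a Diophantine equation in the *exponents* of lengths. Second, the agent sees the noisy readings and can use them to vary its behaviour during a test. We show that the environment can steer it to a place where a test succeeds.

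## 2 Preliminaries

LTL$_f$ formulas are built from propositional variables with Boolean connectives, next ($\circ$) and until. They are interpreted on finite nonempty traces. We use the usual abbreviations $\Diamond$, $\Box$ and $\mathit{last}=\neg{\circ}\top$. Every formula has an equivalent DFA. Every first-order sentence over finite traces, with the order on positions, can be effectively translated into LTL$_f$ (Gabbay et al. 1980; De Giacomo and Vardi 2013).

We use three further classical results.

**Games** (Büchi and Landweber 1969). Consider a turn-based game of infinite duration with finitely many moves and an $\omega$-regular winning condition. One player has a finite-memory winning strategy, and it is decidable which.

**Factorizations** (Simon 1990). For every morphism from nonempty words to a finite semigroup, there is $h$ with the following property. For all $k\ge2$, every word longer than $k^h$ contains $k+1$ consecutive nonempty factors with the same idempotent image. This holds because the word has a factorization tree of height at most $h$, so some node has more than $k$ children.

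**Diophantine sets** (Matiyasevich 1993). Given a recursively enumerable (r.e.) set $Z$ of triples of positive integers, one can compute an integer polynomial whose zeros in positive integers project onto $Z$.

**Definition 1.** A function $V:(0,1/2)\to[0,\infty]$ is *effective* if there is an r.e. set $E$ of pairs of rationals $(a,b)$, with $0<a\le 1/2$ and $b\ge0$, such that
$$V(\varepsilon)=\sup\{\,b : (a,b)\in E,\ \varepsilon<a\,\}.$$

Throughout, $\sup\varnothing=0$. The effective functions are the nonincreasing lower semicomputable ones.

## 3 LTL$_f$ Synthesis under Occasionally Unreliable Input

An *instance* is as in Hagemeier, De Giacomo, and Vardi (2025). It consists of LTL$_f$ formulas $\varphi_m$ and $\varphi_b$ over inputs $\mathcal X=\mathcal X_{rel}\uplus\mathcal X_{unr}$ and outputs $\mathcal Y$. For $X,r\subseteq\mathcal X$, we write $X\sim r$ if they agree on $\mathcal X_{rel}$.

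A *strategy* is a function $\sigma:(2^{\mathcal X})^*\to2^{\mathcal Y}\cup\{\mathit{stop}\}$. At instant $i$, unless it stops, the agent outputs $Y_i=\sigma(r_0,\dots,r_{i-1})$. The environment then picks the true input $X_i$, and then a *reading* $r_i\sim X_i$. There is a *fault* at $i$ if $r_i\ne X_i$. The *perceived trace* is $(r_i\cup Y_i)_i$, and the *true trace* is $(X_i\cup Y_i)_i$.

A strategy is *proper* if, on every sequence of readings, it stops with a perceived trace that satisfies $\varphi_m$. By König's lemma these traces have a maximal length, called the *horizon*.

**Definition 2 (Failure probability).** An *$\varepsilon$-environment* makes its choices at random, depending on $\sigma$ and on the whole past, subject to
$$\Pr(r_i\neq X_i\mid \text{the past},\,X_i)\le\varepsilon .$$
For proper $\sigma$, let $\mathrm{fail}(\sigma,\varepsilon)$ be the supremum, over $\varepsilon$-environments, of the probability that the true trace violates $\varphi_b$. For $0<\varepsilon<1/2$, put
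$$\mathrm{fail}(\varepsilon)=\inf_{\sigma\text{ proper}}\mathrm{fail}(\sigma,\varepsilon),\qquad \mathrm{ord}(\varepsilon)=\frac{\ln \mathrm{fail}(\varepsilon)}{\ln\varepsilon}\in[0,\infty].$$
If no strategy is proper, we set $\mathrm{fail}(\varepsilon)=1$. We call $\mathrm{ord}$ the *order* of the instance. Its *noise threshold* is $\sup\{\varepsilon:\mathrm{fail}(\varepsilon)=0\}$.

The original problem asks for a single proper $\sigma$ with $\mathrm{fail}(\sigma,\varepsilon)=0$. The following variations on the hiker of that paper show how much this leaves out.

**Example 3 (Patient hiker).** A hiker may inspect a berry for as long as she likes, and should then eat it exactly if it is harmless. The input $\mathit{poison}$ is unreliable, and both goals are
$$(\Box\,\mathit{poison}\to\Diamond(\mathit{last}\wedge\neg\mathit{eat}))\wedge(\Box\neg\mathit{poison}\to\Diamond(\mathit{last}\wedge\mathit{eat})).$$
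Whatever she does, one of the two constant inputs violates the backup goal. So the original problem is unrealizable. Yet majority votes over more and more readings give $\mathrm{fail}(\varepsilon)=0$ for all $\varepsilon<1/2$.

**Example 4 (Hurried hiker).** Suppose the main goal also limits the trace to $2k+2$ instants. A majority vote over $2k+1$ readings fails only after $k+1$ faults. On alternating readings, $k+1$ faults suffice against any strategy. Theorem 9 below gives $\mathrm{fail}(\varepsilon)=\Theta(\varepsilon^{k+1})$.

**Theorem 5 (Classification).**

1. The order of every instance is effective.
2. For every instance, either $\mathrm{fail}(\varepsilon)=\Theta(\varepsilon^d)$ for an integer $d\ge0$, or there is $c>0$ with $\mathrm{ord}(\varepsilon)\ge\varepsilon^{-c}$ for all small $\varepsilon$.
3. Let $V$ be effective, with $V(\varepsilon)\ge\varepsilon^{-c}$ on $(0,1/2)$ for some $c>0$. Then some instance with a single input variable satisfies $V-1\le\mathrm{ord}\le V+3$ on $(0,1/2)$.

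Thus, up to additive constants, the orders of instances are exactly the effective functions that are either bounded or at least $\varepsilon^{-c}$ near $0$ for some $c>0$.

The next three sections prove the three parts. For the last sentence, note that a bounded function is within a constant of the order $0$, which is realized by $\varphi_b=\bot$. If instead $V\ge\varepsilon^{-c}$ near $0$, then part 3 applies to $V$ plus a suitable integer.

## 4 Constraint 1: Effectivity

**Theorem 6.** The order of every instance is effective.

*Proof.* Fix a proper $\sigma$. Let $W_\varepsilon(h)$ be the largest failure probability after a sequence $h$ of inputs and readings. It is $0$ or $1$ where $\sigma$ stops. Elsewhere,
$$W_\varepsilon(h)=\max_X\Big[(1-\varepsilon)\,W_\varepsilon(h,X,X)+\varepsilon\max_{r\sim X}W_\varepsilon(h,X,r)\Big].$$
So $\mathrm{fail}(\sigma,\varepsilon)$ is continuous in $\varepsilon$, and it is a computable rational at rational $\varepsilon$.

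For $0\le x\le y$ and $\gamma\ge1$ we have
$$(1-\varepsilon^\gamma)x^\gamma+\varepsilon^\gamma y^\gamma\le((1-\varepsilon)x+\varepsilon y)^\gamma .$$
Indeed, equality holds at $y=x$, and the derivative in $y$ of the left side is at most that of the right side. Backward induction now gives $W_{\varepsilon^\gamma}\le W_\varepsilon^\gamma$. Hence $\ln\mathrm{fail}(\sigma,\varepsilon)/\ln\varepsilon$ is nonincreasing. This adapts a standard inequality for increasing events (Grimmett 1999, Theorem 2.38).

Let $E$ contain $(a,b)$ whenever some proper $\sigma$ has $\mathrm{fail}(\sigma,a)\le a^b$. Proper strategies are described by finite trees, so $E$ is r.e. If $(a,b)\in E$ and $\varepsilon<a$, monotonicity gives $\mathrm{ord}(\varepsilon)\ge b$. Conversely, let $b$ be rational with $0\le b<\mathrm{ord}(\varepsilon)$. Some $\sigma$ has $\mathrm{fail}(\sigma,\varepsilon)<\varepsilon^b$, so by continuity $(a,b)\in E$ for some $a>\varepsilon$. ∎

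## 5 Constraint 2: The Gap

The *distance* of a proper strategy is the least number of faults in a play whose true trace violates $\varphi_b$, or $\infty$ if there is no such play. Let $d\in\mathbb N\cup\{\infty\}$ be the supremum of the distances of proper strategies.

Surviving $k$ faults is of little use if it takes so long that more than $k$ faults are likely. We therefore need to bound the horizon. For this we adapt the limitedness game of Bojańczyk (2015).

Let $A_m$ and $A_b$ be DFAs for the two goals. An *edge* for a reading $r$ and an output $Y$ is a triple $(q,\mu,q')$ such that $A_b$ moves from $q$ to $q'$ on $X\cup Y$ for some $X\sim r$. Here $\mu=0$ if $X=r$. Otherwise $\mu=1$, and the edge is *marked*.

**Definition 7 (Thread game).** At step $i$ the agent picks $Y_i$. The opponent then picks $r_i$ and a set $T_i$ of edges for $r_i$ and $Y_i$. A *thread* is a path from the initial state of $A_b$ whose $i$-th edge lies in $T_i$.

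A nonempty finite play is *terminal* if its perceived trace satisfies $\varphi_m$ and all threads of the same length end in accepting states. The agent wins an infinite play if some prefix is terminal, or if some infinite thread has infinitely many marked edges.

The winning condition is $\omega$-regular.

**Lemma 8.** If the opponent wins the thread game, then $d<\infty$. If the agent wins, there is $C$ such that for every $k\ge2$ some proper strategy $\sigma_k$ has distance greater than $k$ and horizon at most $k^C$.

The proof is in Appendix A.1.

**Theorem 9.** If $d<\infty$, then $\varepsilon^d\le\mathrm{fail}(\varepsilon)=O(\varepsilon^d)$. If $d=\infty$, then
$$\mathrm{fail}(\sigma_k,\varepsilon)\le(k^C\varepsilon)^k\quad\text{for all }k\ge2,$$
and $\mathrm{ord}(\varepsilon)\ge\varepsilon^{-1/(3C)}$ for all small $\varepsilon$. It is decidable which case holds.

*Proof.* Any $j$ given instants are all faulty with probability at most $\varepsilon^j$. So a strategy with horizon $n$ and distance at least $j$ fails with probability at most $(n\varepsilon)^j$. This gives both upper bounds.

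If $d<\infty$, every proper strategy has a violating play with at most $d$ faults. An environment that attempts exactly those faults produces this play with probability at least $\varepsilon^d$.

If $d=\infty$, take $k=\lfloor\varepsilon^{-1/(2C)}\rfloor$. Then $k^C\varepsilon\le\varepsilon^{1/2}$, so $\mathrm{ord}(\varepsilon)\ge k/2$.

By Lemma 8, solving the thread game decides the case. ∎

In particular, $\sigma_k$ fails with probability at most $2^{-k}$ whenever $\varepsilon\le1/(2k^C)$, and it does not need to know $\varepsilon$. Theorems 6 and 9 use only the DFAs of the goals, so they also hold for quantified LTL$_f$.

## 6 Realizing a Given Order

Fix $V$ as in part 3 of Theorem 5, a set $E$ for it, and a rational $c>0$ with $V\ge\varepsilon^{-c}$. Put
$$\kappa(\varepsilon)=\ln(1-\varepsilon)/\ln\varepsilon,\qquad\text{so that}\qquad 1-\varepsilon=\varepsilon^{\kappa(\varepsilon)}.$$
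The function $\kappa$ is strictly increasing, and $\varepsilon^2\le\kappa(\varepsilon)<1$ on $(0,1/2)$.

The agent will write out certificates that $V(\varepsilon)$ is large. The backup goal checks them by races between two rare events: that $x$ given instants are all faulty, and that $y$ given instants are all correct. The ratio of the relevant probabilities is $\varepsilon^{x-\kappa y}$. So a race forces $x$ to exceed $\kappa y$.

### 6.1 Equations

Let $Z$ be the set of triples $(z_1,z_2,z_3)$ of positive integers such that some $(a,b)\in E$ has $z_2/z_1<\kappa(a)$ and $z_3\le b$. The first condition says $(1-a)^{z_1}<a^{z_2}$, so $Z$ is r.e. Since $\kappa$ is increasing,
$$(z_1,z_2,z_3)\in Z\ \text{ and }\ z_2>\kappa(\varepsilon)z_1\quad\Longrightarrow\quad z_3\le V(\varepsilon).\tag{1}$$

We describe $Z$ by equations that remain sound when they are checked only up to a large, unknown factor.

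**Lemma 10.** One can compute $n\ge3$, a constant $C$, a finite set of *registers*, and finitely many *equations* $R=P\cdot Q^{z_i}$ with the properties below. Here $P,Q,R$ are registers, $0\le i\le n$, and $z_0=1$.

- **(a)** Every triple in $Z$ extends to positive integers $z_1,\dots,z_n$ for which there are positive integers $e_R$ such that the values $m_R=t^{e_R}$ solve all equations, for every $t>0$.
- **(b)** Let $z_1,\dots,z_n$ be positive integers and let $K>1$. Suppose that reals $m_R\ge K^C$ satisfy, for every equation,
$$K^{-5z_i}\le \frac{m_R}{m_P\,m_Q^{z_i}}\le K^{5z_i}.$$
Then $(z_1,z_2,z_3)\in Z$.

The proof is in Appendix A.2. From now on $C$ is this constant, and $D=\lceil2C/c\rceil$.

### 6.2 Certificates

All trees below have their leaves at a common depth. They are written in prefix order, with one letter per node. A *grid* is a tree of depth 2. The children of its root are its *heads*, its leaves are its *cells*, and the cells under one head form a *row*.

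**Definition 11.** A *certificate* is a word with the following parts, in this order.

1. For each register $R$, a tree of depth $D$. Its set of leaves is $A_R$.
2. For each $i=0,\dots,n$, a *segment* of one or more *steps*. A step is a *tick* letter followed by two grids for each equation with exponent $z_i$. We write $z_i$ for the number of steps, and require $z_0=1$.
3. For each register $R$, a nonempty block of letters. Its set of positions is $B_R$.
4. A closing letter $\#$.

For a given equation $R=P\cdot Q^{z_i}$, its two grids in step $j$ are called $\mathsf{Up}_j$ and $\mathsf{Dn}_j$.

A certificate carries the *tests* in the table. Each test has a set of positions called its *window*, and one or more sets of positions called its *targets*.

| Test | One for each | Window | Targets |
|---|---|---|---|
| T1 | inner node of a register tree | $\varnothing$ | the set of its children |
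| T2 | register $R$ | $B_R$ | $A_R$ |
| T3 | equation | $A_Q$ | $\mathrm{heads}(\mathsf{Up}_j)$, for each $j$ |
| T4 | equation | $A_P$ | each row of $\mathsf{Up}_1$ |
| T5 | grid $\mathsf{Up}_j$ | $\mathrm{cells}(\mathsf{Up}_j)$ | each row of $\mathsf{Up}_{j+1}$, or $B_R$ if $j=z_i$ |
| T6 | equation | $A_R$ | $\mathrm{cells}(\mathsf{Dn}_1)$ |
| T7 | grid $\mathsf{Dn}_j$ | $\mathrm{heads}(\mathsf{Dn}_j)$ | $B_Q$ |
| T8 | row of a grid $\mathsf{Dn}_j$ | that row | $\mathrm{cells}(\mathsf{Dn}_{j+1})$, or $B_P$ if $j=z_i$ |
| T9 | certificate | the ticks of segment 1 | the set of ticks of segment 2 |
| T10 | certificate | $\varnothing$ | the set of ticks of segment 3 |

Each test also has one extra letter in the certificate, its *marker*, placed as follows:

- for T1, directly after the node;
- for T2, directly after the root of the tree of $R$;
- for T3–T7, directly after the root of the tree or grid that contains the window;
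- for T8, directly after the head of the row;
- for T9 and T10, directly before segments 1 and 3, respectively.

Markers at the same place come in a fixed order. Every marker precedes its window and targets, and these contain no markers. Except in T2, the window precedes the targets.

We use a distinct letter for each of the finitely many roles, recording the register, segment, equation, kind of grid, depth and kind of test, as applicable. Being a certificate is then a condition on the first letter, the last letter and adjacent letters. Whether a position lies in the window of a given marker depends only on the letters up to that position.

### 6.3 The Instance

There is one input $u$, which is unreliable. The outputs encode a letter and a bit $\mathit{echo}$.

The main goal requires that the letters spell one or more certificates followed by a single end letter. It also requires that $\mathit{echo}$ at instant $i+1$ equals $u$ at instant $i$. A proper strategy therefore echoes its readings. On the true trace, a non-final instant $i$ is then faulty exactly when $u$ at $i$ differs from $\mathit{echo}$ at $i+1$. So the backup goal can refer to faults, although the agent cannot see them.

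The instants of one certificate form a *round*. Its outcome is defined as follows.

- Suppose no marker is faulty. The round is *won* if it contains no fault, and *drawn* otherwise.
- Suppose some marker is faulty, and take the test of the first one. The round is *lost* if some target of this test is entirely faulty. If not, it is *won* if the window contains no fault, and *drawn* otherwise.

The backup goal says that **some round is won and all earlier rounds are drawn**.

Windows and targets consist of the occurrences of a given letter between given delimiters. They are first-order definable from the marker, with one more position as a parameter when there are several targets. Hence both goals are first-order definable and can be written in LTL$_f$.

**Lemma 12 (Completeness).** This instance has $\mathrm{ord}(\varepsilon)\ge V(\varepsilon)-1$.

*Proof.* Write $\kappa=\kappa(\varepsilon)$. Since $V(\varepsilon)>1$, it suffices to prove $\mathrm{ord}(\varepsilon)\ge\lfloor b\rfloor$ for all $(a,b)\in E$ with $a>\varepsilon$ and $b\ge1$.

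Put $z_3=\lfloor b\rfloor$. Choose $z_1,z_2$ with $\kappa<z_2/z_1<\kappa(a)$, scaled so that $z_2-\kappa z_1\ge z_3$. This triple lies in $Z$. Apply Lemma 10(a) with $t=s^D$ for a large integer $s$, and build a certificate $w$ as follows.

- Every inner node in the tree of $R$ has $s^{e_R}$ children, so $|A_R|=m_R$. Also $|B_R|=m_R$.
- $\mathsf{Up}_j$ has $m_Q$ rows of length $m_Pm_Q^{j-1}$.
- $\mathsf{Dn}_j$ has $m_Q$ rows of length $m_Pm_Q^{z_i-j}$.

For a test with window size $y$, let $\rho=\sum\varepsilon^{x-\kappa y}$, where the sum ranges over its targets and $x$ is the size of the target. In T2–T8 we have $x=y\ge s$. In T1 we have $x\ge s$ and $y=0$. For these tests $\rho\le|w|\,\varepsilon^{(1-\kappa)s}$, which tends to $0$ because $|w|$ is polynomial in $s$. For T9 and T10, $\rho\le\varepsilon^{z_3}$. So for large $s$, every test has $\rho\le\varepsilon^{z_3}$.

Let the agent write $w$ exactly $M$ times, echoing its readings. Condition on the play up to and including the first faulty marker of a round. The round is then lost with probability at most $\sum\varepsilon^x$. Its window is free of faults with probability at least $(1-\varepsilon)^y=\varepsilon^{\kappa y}$, and in that case the round is not drawn. A round without a faulty marker is never lost. Hence, conditionally on the play before the round,
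$$\Pr(\text{lost})\le\varepsilon^{z_3}\Pr(\text{not drawn}).$$

Summing over rounds, the first round that is not drawn is lost with probability at most $\varepsilon^{z_3}$. All rounds are drawn with probability at most $(1-(1-\varepsilon)^{|w|})^M$. Letting $M\to\infty$ gives $\mathrm{fail}(\varepsilon)\le\varepsilon^{z_3}$. ∎

**Lemma 13 (Soundness).** This instance has $\mathrm{ord}(\varepsilon)\le V(\varepsilon)+3$.

The proof is in Appendix A.3. In outline, T1 makes the registers large and T2 bounds their second copies. The grids $\mathsf{Up}_j$ and $\mathsf{Dn}_j$ enforce the two inequalities of Lemma 10(b). Then T9 and T10 tie the resulting triple to $\varepsilon$ and to the failure probability.

Lemmas 12 and 13 prove part 3 of Theorem 5. The instance is computable from $c$ and an index of $E$.

## 7 Noise Thresholds

**Corollary 14.** For every rational $c>0$, there is an instance that has strategies of arbitrarily large distance, and yet has $\mathrm{fail}(\varepsilon)\ge\varepsilon^{\varepsilon^{-c}+3}>0$ for all $\varepsilon\in(0,1/2)$.

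*Proof.* Realize $V(\varepsilon)=\varepsilon^{-c}$. The order is unbounded, so $d=\infty$ by Theorem 9. ∎

So there is no general threshold theorem, and no single exponent $c$ works in the gap theorem for all instances.

**Theorem 15.** A real number is the noise threshold of an instance if and only if it is the limit superior of a computable sequence of rationals in $[0,1/2]$.

*Proof.* Given such a sequence $(a_j)$, realize
$$V(\varepsilon)=\max\big(1/\varepsilon,\ \sup\{j:a_j>\varepsilon\}\big).$$
Then $\mathrm{fail}(\varepsilon)=0$ exactly when $a_j>\varepsilon$ for infinitely many $j$. So the threshold is $\limsup a_j$.

Conversely, take a set $E$ for the order of an instance. The numbers $\theta_j=\sup\{a:(a,b)\in E,\ b\ge j\}$ decrease to the threshold. Enumerate, without repetition, the pairs of integers $i\ge0$ and $j\ge1$ such that either $i=0$, or $i/j\le a$ for some $(a,b)\in E$ with $b\ge j$. Output $i/j$ for each pair. Each $j$ contributes finitely many terms, the largest of which is within $1/j$ of $\theta_j$. So the limit superior is the threshold. ∎

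**Theorem 16.** Deciding whether an instance has a positive noise threshold is $\Sigma^0_3$-complete. For each fixed rational $\varepsilon_0\in(0,1/2)$, deciding whether $\mathrm{fail}(\varepsilon_0)=0$ is $\Pi^0_2$-complete, and no algorithm separates this case from $\mathrm{fail}(\varepsilon_0)\ge\varepsilon_0^5$. The lower bounds hold with one input variable.

*Proof.* For rational $\varepsilon$, we have $\mathrm{fail}(\varepsilon)=0$ exactly when for every $j$ some proper $\sigma$ has $\mathrm{fail}(\sigma,\varepsilon)<1/j$. This is a $\Pi^0_2$ condition. By monotonicity, the threshold is positive exactly when it holds for some rational $\varepsilon$, which is a $\Sigma^0_3$ condition.

Given uniformly r.e. sets $W_0,W_1,\dots$, it is $\Sigma^0_3$-hard to decide whether some $W_i$ is infinite. Realize the effective function
$$V(\varepsilon)=\max\big(1/\varepsilon,\ \max\{|W_i|:\varepsilon<1/(i+2)\}\big).$$
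The inner maximum ranges over finitely many $i$. So $V$ is infinite somewhere exactly when some $W_i$ is infinite.

For fixed $\varepsilon_0$, choose a rational $c>0$ with $\varepsilon_0^{-c}\le2$. Given an r.e. set $W$, realize $V(\varepsilon)=\max(\varepsilon^{-c},|W|)$. Then $\mathrm{fail}(\varepsilon_0)=0$ exactly when $W$ is infinite, which is $\Pi^0_2$-hard. If $W$ is empty, then $\mathrm{ord}(\varepsilon_0)\le5$. Separating empty from infinite r.e. sets would solve the halting problem. ∎

## 8 Related Work

The main and backup goals come from Hagemeier, De Giacomo, and Vardi (2025). Their backup condition is that of synthesis under partial observability (De Giacomo and Vardi 2016; Tabajara and Vardi 2020; Alon et al. 2026). Neider, Weinert, and Zimmermann (2020) maximize the number of disturbances that a fully informed controller survives. Grover et al. (2026) study resilience for stochastic systems. Yu et al. (2024) consider random errors in the agent's actions.

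Noise thresholds go back to von Neumann (1956) and to Moore and Shannon (1956). Bounding only conditional probabilities follows Santha and Vazirani (1986), and Pippenger (1989) treats circuits whose fault probabilities are only bounded from above. In quantum computation, the polylogarithmic tolerance of Shor (1996) was improved to a constant by Aharonov and Ben-Or (2008), among others. Theorem 9 resembles the first result. Corollary 14 shows that the second has no general counterpart in synthesis.

Whether $d$ is finite is a limitedness question of the kind decided by Hashiguchi (1982) for words and by Colcombet and Löding (2010) for trees. We claim no novelty for its decidability. The idea of letting a player choose sets of transitions is due to Bojańczyk (2015), and the use of factorization forests to obtain polynomial growth goes back to Simon.

Races between rare events were used by Freivalds (1981) and by Condon and Lipton (1989). They underlie undecidability results for probabilistic planning (Madani, Hanks, and Condon 2003) and for the value-1 problem of probabilistic automata (Gimbert and Oualhadj 2010). Chadha, Sistla, and Viswanathan (2013) place the isolation problem for such automata at the second level of the arithmetical hierarchy. Krob (1994) encodes Diophantine equations in exact comparisons of tropical automata.

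The closest result to Theorem 16 is that of Fijalkow et al. (2014): value 1 remains undecidable when the transition probabilities are left unspecified. There the unknown probabilities are positive and constant over time. Here they may change at every instant and may vanish, and the specifications are star-free. We know of no earlier classification of optimal failure probabilities as functions of the noise rate. Theorems 5 and 15 are similar in spirit to the characterization of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch (2010).

## 9 Conclusion

We classified the optimal failure probabilities of deterministic LTL$_f$ agents under an upper bound on the sensor error rate. Counting faults, with no reference to probabilities, decides whether failure is polynomially small or at most $\exp(-\varepsilon^{-c})$, and it supplies strategies that attain these bounds. Beyond that point, every order allowed by monotonicity and semicomputability occurs, up to an additive constant.

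Our results do not cover agents with private randomness, or faults that are independent with a rate of exactly $\varepsilon$. The instances of Section 6 are also very large. It would be useful to find fragments of LTL$_f$ in which tolerating every finite number of faults does imply a positive threshold.

## A Proofs

### A.1 The Thread Game

*Proof of Lemma 8.* Suppose first that the opponent wins, and fix a finite-memory winning strategy. Let $B$ be the number of pairs of a memory state and a state of $A_b$.

No thread in a play of this strategy has more than $B$ marked edges. Otherwise, the same pair would occur just before two different marked edges of the thread. The agent could then repeat the outputs between these two times forever. The opponent's answers would repeat as well, giving an infinite thread with infinitely many marked edges.

Now play any proper $\sigma$ against this strategy. When $\sigma$ stops, the perceived trace satisfies $\varphi_m$, but the play is not terminal. So some thread ends in a rejecting state. It describes a true trace that violates $\varphi_b$ with at most $B$ faults. Hence $d\le B$.

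Suppose next that the agent wins, with a finite-memory strategy $\tau$. Given $i$ readings and outputs, let $f_i(q)$ be the least number of faults in a compatible true trace that takes $A_b$ to $q$, or $\infty$ if there is none. The strategy $\sigma_k$ simulates $\tau$ against the opponent who copies the actual readings and chooses
$$T_i=\{\text{edges }(q,\mu,q') : f_i(q)+\mu=f_{i+1}(q')\le k\}.$$
It stops at the first terminal prefix.

By induction, a thread of length $i$ that ends in $q$ has exactly $f_i(q)$ marked edges. Such a thread exists exactly when $f_i(q)\le k$. As no thread has more than $k$ marked edges, $\tau$ must reach a terminal prefix. So $\sigma_k$ is proper and has distance greater than $k$.

It remains to bound the horizon. The *configuration* after a finite play consists of the memory of $\tau$, the state of $A_m$ on the perceived trace, and the set of endpoints of threads. It determines whether a nonempty play is terminal.

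Annotate each step with the configurations before and after it. Map a nonempty sequence of annotated steps to its first configuration, its last configuration, and a set of triples. This set contains $(q,\mu,q')$ if some path through the sets $T_i$ of the sequence leads from $q$ to $q'$ and has largest mark $\mu$. The map is a morphism into a finite semigroup that does not depend on $k$. Let $h$ be its factorization constant.

Suppose a simulated play longer than $k^h$ has no terminal prefix. Then it has a prefix $u\,v_1\cdots v_{k+1}$ in which all $v_j$ have the same idempotent image $e$. Each $v_j$ begins and ends in the same configuration, because $v_1$ ends where $v_2$ begins.

Thus $u\,v_1^\omega$ is a play of $\tau$ with no terminal prefix. It must have an infinite thread with infinitely many marked edges. On this thread, some state $q$ occurs at two boundaries between copies of $v_1$, with a marked edge in between. By idempotence, $e$ contains $(q,1,q)$. Moreover, $q$ is the endpoint of a thread after $u$, since the configuration is the same at every boundary.

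So the original play has a thread that reaches $q$ after $u$ and takes a marked edge in each of $v_1,\dots,v_{k+1}$. This contradicts the bound of $k$ marked edges. The horizon is therefore at most $k^h+1\le k^{h+1}$. ∎

### A.2 The Equations

*Proof of Lemma 10.* Take a polynomial in $z_1,\dots,z_n$ whose positive zeros project onto $Z$. Let $\mathcal C$ be the least set of polynomials that contains $1$ and is closed under
$$(J_1,J_2)\mapsto J_1+z_iJ_2\qquad(0\le i\le n).$$
Since $z_0=1$, the differences of members of $\mathcal C$ form an additive group containing $1$. This group is closed under multiplication by $z_i$, because
$$z_i(J_1-J_2)=(1+z_iJ_1)-(1+z_iJ_2).$$
So we can write our polynomial as $F-G$ with $F,G\in\mathcal C$. After adding $1$ to both, neither is the constant $1$.

Given a base register $T$, a derivation of $J\in\mathcal C$ gives equations that compute $T^J$. The polynomial $1$ is represented by $T$. If $P$ and $Q$ represent $J_1$ and $J_2$, then $J_1+z_iJ_2$ is represented by a new register $R$ with the equation $R=P\cdot Q^{z_i}$.

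Start with a register $S$ and compute $N=S^{F+G}$. Then compute $N^F$ and $N^G$, using the same register $U$ for the two results. If $F(z)=G(z)$, the intended values with $S=t$ solve all equations. This proves (a).

For (b), put $\ell_R=\log_K m_R$. Each equation gives $|\ell_R-\ell_P-z_i\ell_Q|\le5z_i$. Suppose $R$ represents $J$ over the base $T$ by a derivation of height $h$. Then
$$|\ell_R-J(z)\,\ell_T|\le5h\,J(z).$$
This follows by induction on $h$, since $z_i\le J_1(z)+z_iJ_2(z)$.

Let $C_0$ be five times the largest height of our three derivations, and let $C=2C_0+1$. Evaluate all polynomials at $z$. Since $\ell_S\ge C$,
$$\ell_N\ge(F+G)(\ell_S-C_0)>C_0(F+G).$$
The two estimates for $\ell_U$ give $|F-G|\,\ell_N\le C_0(F+G)$. Hence the integer $|F-G|$ is less than $1$. So $F=G$ and $(z_1,z_2,z_3)\in Z$. ∎

### A.3 Soundness

Fix a proper strategy $\sigma$ and $\varepsilon\in(0,1/2)$ with $v=V(\varepsilon)<\infty$. Put $\kappa=\kappa(\varepsilon)$ and $K=\varepsilon^{-2}$, so that $K\ge1/\kappa$.

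A *history* is a finite sequence of readings. It determines the letters written so far and the next letter. Fix a history at which a round starts. A *branch* is an extension of it to the end of that round, so every branch determines a certificate. A *rule* prescribes the next reading at some histories. A branch *obeys* a rule if it follows every prescription it meets.

The environment uses two kinds of move.

- To *set* the reading $r$, it chooses the true input $r$ and makes no fault.
- To *aim* at $r$, it chooses the true input $1-r$ and makes a fault with probability $\varepsilon$. If the aim succeeds, there is a fault and the reading is $r$. Otherwise there is no fault and the reading is $1-r$.

Call a pair $(x,y)$ of nonnegative reals *attainable* if the environment can play this round so that
$$\Pr(\text{lost})\ge\varepsilon^{x+2}\qquad\text{and}\qquad\Pr(\text{won})\le(1-\varepsilon)^y .$$

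**Lemma 17 (Attacks).** Let $\beta$ be a branch. Consider a test of its certificate and a target of that test of size $x$. Let $h$ be the part of $\beta$ before the marker. Then $(x,y)$ is attainable in each of the following cases.

- **(i)** The test is not T2. There is a rule, obeyed by $\beta$, that prescribes nothing at the marker or in the window. Every branch through $h$ that obeys the rule has window size at least $y$.
- **(ii)** The test is T2 for a register $R$. Every extension of $h$ to the end of the tree of $R$ extends to a branch with $|B_R|\ge y$.

*Proof.* In both attacks, the environment aims at no other marker. So the round can be won only if the window of this test contains no fault.

(i) The environment follows $\beta$. It aims at the reading of $\beta$ at the marker, at the first position of the window if there is one, and throughout the chosen target. It sets all other readings. Once an aim fails, it aims at an arbitrary value at every remaining position of the window, and sets the other readings so as to obey the rule.

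With probability at least $\varepsilon^{x+2}$, all aims succeed and the round is lost. For the second bound, assume $y>0$. The window precedes the target. So if the window contains no fault, then the environment aimed at all its positions and the branch obeys the rule. The first $\lceil y\rceil$ aims in the window have then all failed, which has probability at most $(1-\varepsilon)^y$.

(ii) The environment follows $\beta$ through the tree of $R$, aiming at the marker and at every leaf. Once an aim fails, it sets arbitrary readings until the tree ends. With probability $\varepsilon^{x+1}$ all these aims succeed, and the round is lost whatever follows.

At the end of the tree, the environment picks a branch with $|B_R|\ge y$. It follows this branch, but aims at the *opposite* reading at each position of $B_R$, until an aim succeeds. After that it sets arbitrary readings. If $B_R$ contains no fault, then the play stayed on the chosen branch and at least $y$ aims failed. This has probability at most $(1-\varepsilon)^y$. ∎

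**Lemma 18.** From every history at which a round starts, the environment can play the round so that $\Pr(\text{lost})\ge\varepsilon^{v+2}\Pr(\text{won})$.

*Proof.* Suppose not. Then every attainable pair satisfies $\varepsilon^{x+2}<\varepsilon^{v+2}\varepsilon^{\kappa y}$. That is,
$$x>v+\kappa y,\qquad\text{and in particular}\qquad x>y/K.\tag{2}$$
We derive a contradiction in four steps. Lemma 17(i) is applied with the empty rule unless another rule is named.

**Step 1: Registers.** By T1 and (2), on every branch each inner node of a register tree has more than $v$ children. So
$$|A_R|\ge v^D\ge\varepsilon^{-cD}\ge K^C .$$

We now build a history by going through the register trees in order. Suppose the history built so far reaches the start of the tree of $R$. Let $m_R$ be the least value of $|A_R|$ on the branches through it.

This history has an extension to the end of the tree such that all branches through the extension have $|B_R|\le Km_R$. Otherwise, Lemma 17(ii), applied to a branch with $|A_R|=m_R$, would make $(m_R,Km_R)$ attainable, contrary to (2). Fix such an extension and go on to the next register.

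Let $g$ be the history obtained after the last tree. From now on, all branches pass through $g$. For every register $R$ we have:

- $m_R\ge K^C$;
- $|B_R|\le Km_R$ on every branch;
- on every branch, every target of a test with window $A_R$ has size at least $m_R/K$.

The last item is Lemma 17(i) with $y=m_R$, combined with (2).

**Step 2: The lower inequality.** Fix an equation $R=P\cdot Q^{z_i}$. By T3, every $\mathsf{Up}_j$ has at least $m_Q/K$ heads. By T4, every row of $\mathsf{Up}_1$ has size at least $m_P/K$. We claim that, on every branch on which $\mathsf{Up}_j$ exists,
$$|\mathrm{cells}(\mathsf{Up}_j)|\ge m_P\,(m_Q/K^2)^j .$$
This holds for $j=1$. Suppose it holds for $j$. By Lemma 17(i) and (2), every target of the test T5 of $\mathsf{Up}_j$ has size at least $m_P(m_Q/K^2)^j/K$. Multiplying by the number of heads gives the claim for $j+1$.

For $j=z_i$, the target is $B_R$, whose size is at most $Km_R$. So on every branch, with its own value of $z_i$,
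$$m_R\ge K^{-2z_i-2}\,m_P\,m_Q^{z_i}.\tag{3}$$

**Step 3: The upper inequality.** Here the environment has to steer. We define a rule $\Pi$ that prescribes readings only inside the grids $\mathsf{Dn}_j$. For an equation $R=P\cdot Q^{z_i}$, put
$$L_j=\frac{m_R}{K\,(K^3m_Q)^{j-1}} .$$
We maintain the following invariant. If a history obeys $\Pi$ and reaches the start of $\mathsf{Dn}_j$, then $|\mathrm{cells}(\mathsf{Dn}_j)|\ge L_j$ on *all* branches through it. For $j=1$ this follows from T6.

Take such a history $h$, and put $\ell=L_j/(K^2m_Q)$. Consider the extensions of $h$ whose next letter is the marker of a row of $\mathsf{Dn}_j$. Call such an extension *long* if that row has size at least $\ell$ on all branches through it.

Some extension is long. Suppose not. Then from the marker of each row, one can prescribe the readings at that marker and in that row so that the row ends with fewer than $\ell$ cells. This rule prescribes nothing at the heads or at the marker of T7. By the invariant, every branch through $h$ that obeys it has more than $L_j/\ell=K^2m_Q$ heads in $\mathsf{Dn}_j$. Apply Lemma 17(i) to T7, this rule and any such branch. It makes $(|B_Q|,K^2m_Q)$ attainable. Since $|B_Q|\le Km_Q$, this contradicts (2).

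Let $\Pi$ lead from $h$ to a long extension. On every branch through this extension, the test T8 of that row has window size at least $\ell$. By Lemma 17(i) and (2), its target has size at least $\ell/K=L_{j+1}$. The target is $\mathrm{cells}(\mathsf{Dn}_{j+1})$ if that grid exists. So the invariant is preserved, whatever is read in between.

Different grids occupy disjoint intervals, so we can define $\Pi$ in this way for all equations at once. For $j=z_i$ the target is $B_P$, which gives $Km_P\ge L_{z_i+1}$. So on every branch that obeys $\Pi$,
$$m_R\le K^{3z_i+2}\,m_P\,m_Q^{z_i}.\tag{4}$$

**Step 4: The contradiction.** By (3), (4) and Lemma 10(b), every branch that obeys $\Pi$ has $(z_1,z_2,z_3)\in Z$. Choose such a branch with the least $z_1$.

The rule $\Pi$ prescribes nothing at ticks or at the marker of T9. So Lemma 17(i), applied to T9 and $\Pi$, makes $(z_2,z_1)$ attainable. By (2), $z_2>\kappa z_1$, and then (1) gives $z_3\le v$. On the other hand, T10 makes $(z_3,0)$ attainable, so (2) gives $z_3>v$. ∎

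*Proof of Lemma 13.* There is nothing to prove if $V(\varepsilon)=\infty$. Otherwise, let the environment play every round against $\sigma$ as in Lemma 18, and let $p$ be the resulting failure probability.

The backup goal holds exactly when the first round that is not drawn exists and is won. Summing the inequality of Lemma 18 over all rounds that are preceded only by draws gives
$$p\ge\varepsilon^{v+2}(1-p).$$
Hence $p\ge\varepsilon^{v+2}/2\ge\varepsilon^{v+3}$. Since $\sigma$ was an arbitrary proper strategy, $\mathrm{ord}(\varepsilon)\le V(\varepsilon)+3$. ∎
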